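# The Cost of Eliminating Non-Monotonic Causal Literals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal literals let a rule of a logic program inspect the causes of an atom. Fandinno (2016b) extended them from monotonic to non-monotonic queries in order to represent necessary and contributory causes. We measure what this extension adds. Over a finite set of labels, we ask how many negated literals a fixed program with monotonic queries needs in order to return the causal value of a given literal, whatever the value of the inspected atom. For necessary causes, one is enough. For contributory causes, the answer is $2^{(1/4+o(1))n^2}$, where $n$ counts the labels outside the agent, even with recursion and with auxiliary atoms and labels. For every query that looks at one cause at a time, the answer is the size of a largest induced matching among its violations of monotonicity, up to a factor quadratic in the number of labels. If only the truth of a contributory literal is wanted, the exponential cost disappears: $O(n^4)$ rules with $\lceil\log_2(N_n+1)\rceil$ negated atoms suffice, where $N_n$ is the number of causal graphs on $n$ labels, and this number of negations is exactly optimal. Finally, queries that compare causes give a second exponential gap, whereas lifting the anti-monotonicity condition on queries adds nothing that five rules cannot define.

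## 1 Introduction

A stable model (Gelfond and Lifschitz 1988) tells us which atoms hold, but not why. Legal reasoning needs the reasons too, since a law may penalise whoever brought an event about. Suppose that a field is flooded if Ann and Bob both open their gates, or if Carl opens his:

$$flood \leftarrow ann,\ bob \qquad\qquad flood \leftarrow carl \tag{1}$$

If all three act, and only their actions are labelled, the semantics of Cabalar et al. (2014) gives $flood$ the value $ann*bob+carl$. Each addend is one non-redundant cause.

Fandinno (2016a) introduced *causal literals*, which select some causes of an atom by means of a query. His queries were monotonic: a query that accepts a cause also accepts its parts. An example is $(flood\ \mathsf{without}\ ann)$, which selects the causes not involving Ann. Fandinno (2016b) then admitted non-monotonic queries, so that one can write

$$fine(ann) \leftarrow ann\ \mathsf{necessary}\ flood \tag{2}$$

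$$warning(ann) \leftarrow ann\ \mathsf{contributed}\ flood \tag{3}$$

Here Ann is warned but not fined. If we add the rule $flood\leftarrow bob$, the cause $ann*bob$ becomes redundant and the warning is withdrawn. Neither law has to be rewritten when the description of the flood changes, so the laws are elaboration tolerant (McCarthy 1998).

Theorem 1 of (Fandinno 2016b) reduces positive programs with monotonic queries to the earlier language. We ask how far such a reduction can be taken. The earlier language has default negation, so non-monotonicity alone is no obstacle. Indeed, rule (2) can be written as

$$fine(ann) \leftarrow flood,\ \mathit{not}\ (flood\ \mathsf{without}\ ann) \tag{4}$$

The question is whether (3), and other non-monotonic laws, have a similar replacement. To keep elaboration tolerance, the replacement may depend on the available labels, but not on the rules that describe the flood.

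The paper answers this question as follows. Section 2 recalls the semantics and makes the notion of replacement precise. Section 3 determines, up to a quadratic factor, how many negated literals are needed to reproduce the value of any query that looks at one cause at a time. For contributory causes, the number is exponential in the square of the number of labels outside the agent. Section 4 shows that the truth of a contributory literal can nevertheless be obtained by a program of polynomial size, with exactly the least possible number of negations. Section 5 shows that comparing causes with one another is worth a second exponential gap, and that the language of (Fandinno 2016b) already defines every way of selecting causes. Section 6 discusses related work. Proofs are in the Appendix.

## 2 Causal Programs and Modules

All programs and label sets in this paper are finite. We use the graph representation of causal values from (Cabalar et al. 2014).

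**Definition 1 (Causal graph).** A *causal graph* over a set of labels $Lb$ is a transitive relation $G\subseteq Lb\times Lb$ that contains $(l,l)$ and $(l',l')$ whenever it contains $(l,l')$. Its *vertices* are the labels $l$ with $(l,l)\in G$. The product $G*H$ is the transitive closure of $G\cup H$. The application $G\cdot H$ is defined in the same way, after adding all edges from vertices of $G$ to vertices of $H$. □

A label is identified with its loop, and $1$ is the empty graph. A *subgraph* is always a causal graph.

**Definition 2 (Value).** A *value* is a set of causal graphs closed under supergraphs. Values are ordered by inclusion, written $\le$. Addition is union, product is intersection, and $0$ is the empty set. The value $t\cdot u$ consists of the supergraphs of the graphs $G\cdot H$ with $G\in t$ and $H\in u$. The *causes* of $t$ are its $\subseteq$-minimal graphs, and they form the set $\max t$. □

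A graph stands for the set of its supergraphs. Thus every value is the sum of its causes, and $G\le t$ means that $G$ contains a cause of $t$. We write $\mathbf V_L$ for the values over $L$. Such a value is also read over any larger label set, with the same causes.

Let $N_n$ be the number of causal graphs over $n$ labels, and let $W_n$ be the largest number of pairwise incomparable ones. For $n=1,2,3,4$ we have $N_n=2,7,45,500$. A causal graph is a preorder on a subset of the labels, and an $n$-element set carries $2^{(1/4+o(1))n^2}$ preorders (Kleitman and Rothschild 1970). Distinct graphs with equally many edges are incomparable, so $N_n/(n^2+1)\le W_n\le N_n$. Hence

$$N_n=2^{(1/4+o(1))n^2}\qquad\text{and}\qquad W_n=2^{(1/4+o(1))n^2}. \tag{5}$$

The next definition, and the syntax and semantics after it, are from (Fandinno 2016b), apart from the name "unary".

**Definition 3 (Causal query).** A *causal query* maps each graph $G$ and value $t$ to $\psi(G,t)\in\{0,1\}$, and is *anti-monotonic* in its second argument: $t\ge u$ implies $\psi(G,t)\le\psi(G,u)$. We put

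$$\psi[t]=\sum\{G\in\max t \mid \psi(G,t)=1\}.$$

The query is *unary* if it does not depend on $t$, and we then write $\psi(G)$. It is *monotonic* if it is unary and accepts every subgraph of a graph that it accepts. □

***Syntax.*** A *causal literal* $(\psi::A)$ consists of a query and an atom. For a set of labels $\mathcal A$, a set of edges $X$ and a graph $S$, we use the following literals:

- $(\mathcal A\ \mathsf{necessary}\ A)$, whose query holds iff $t\le\sum\mathcal A$;
- $(\mathcal A\ \mathsf{contributed}\ A)$, whose query holds iff $G$ has a vertex in $\mathcal A$;
- $(A\ \mathsf{without}\ X)$, whose query holds iff $G\cap X=\emptyset$;
- $(A\ \mathsf{within}\ S)$, whose query holds iff $G\subseteq S$.

The second query is unary, and the last two are monotonic. A plain atom $A$ is the literal whose query accepts everything. A rule has the form $r: A\leftarrow B_1,\dots,B_m$, where $r$ is a label or $1$. Each $B_i$ is a term denoting a value, or a causal literal, possibly preceded by $\mathit{not}$ or $\mathit{not}\ \mathit{not}$. In this paper, a rule displayed without a label has $r=1$.

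***Semantics.*** An interpretation $I$ assigns a value to each atom, and $I(\psi::A)=\psi[I(A)]$. An atom or literal is *true* if its value is not $0$. In particular, $(A\ \mathsf{within}\ S)$ is true iff $S\le I(A)$. The value of $\mathit{not}\ B$ is $0$ if $B$ is true, and $1$ otherwise. For a program $P$, let

$$T_P(I)(A)=\sum\{(I(B_1)*\dots*I(B_m))\cdot r \mid (r:A\leftarrow B_1,\dots,B_m)\in P\}.$$

Then $I$ is a *model* if $T_P(I)\le I$.

To form the *reduct* $P^I$, drop the rules with a false body element beginning with $\mathit{not}$, and delete the remaining such elements. In each non-monotonic literal $(\psi::A)$, replace $\psi$ by the query accepting the subgraphs of those $G\in\max I(A)$ with $\psi(G,I(A))=1$. The interpretation $I$ is a *causal stable model* if it is the least model of $P^I$.

We use three facts from (Fandinno 2016b, Sections 3 and 6).

- **(F1)** A program with monotonic queries and no negation has a least model, reached by iterating $T_P$ from the zero interpretation.
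- **(F2)** Every causal stable model is a supported model, that is, $I=T_P(I)$.
- **(F3)** Every stratified program, and so every acyclic one, has exactly one causal stable model.

We can now say what it means to replace a literal. Fix a non-empty set $L$ of labels, those available to the domain description.

**Definition 4 (Module).** A *module* is a program $D$ over some $Lb\supseteq L$, with an input atom $p$ that occurs in no head and an output atom $q$. Its *cost* is the number of distinct causal literals, plain atoms included, that occur under negation. It is *monotonic* (resp. *unary*) if all its queries are. We write $D(t)$ for $D\cup\{p\leftarrow t\}$. □

A monotonic module may thus use unstratified negation, arbitrary terms, and auxiliary atoms and labels. Auxiliary labels are erased from its output: for a value $v$, put $v|_L=\sum\{G\cap(L\times L)\mid G\in\max v\}$.

**Definition 5 (Defining and testing).** Let $D$ be a module such that $D(t)$ has a causal stable model for every $t\in\mathbf V_L$. We say that $D$ *defines* $\psi$ if all these models satisfy $I(q)|_L=\psi[t]$. It *tests* $\psi$ if, in all of them, $q$ is true exactly when $\psi[t]\neq0$. □

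A test is enough when only the truth of a conclusion matters. A definition is needed when further laws may inspect its causes, because $S\le I(q)|_L$ holds iff the literal $(q\ \mathsf{without}\ (L\times L)\setminus S)$ is true.

**Proposition 1.** The single rule $q\leftarrow p,\ \mathit{not}\ (p\ \mathsf{without}\ \mathcal A)$ is a monotonic module of cost $1$ that defines $(\mathcal A\ \mathsf{necessary}\ p)$. □

## 3 Defining Unary Queries

Consider four possible values of $flood$:

$$ann*bob+ann*carl,\qquad bob+ann*carl,\qquad ann*bob+carl,\qquad bob+carl.$$

A definition of (3) must withdraw $ann*bob$ when $bob$ appears, and it must independently withdraw $ann*carl$ when $carl$ appears. A monotonic module can withdraw a cause only through negation, and each negated literal supplies one bit. We will see that these four values require four different combinations of bits. The following parameter captures the general situation.

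**Definition 6 (Independent violations).** For a unary query $\psi$ over $L$, let $\nu(\psi)$ be the largest number of pairs of graphs $(H_1,G_1),\dots,(H_\nu,G_\nu)$ such that

$$\psi(H_i)=0,\qquad \psi(G_i)=1,\qquad H_i\subseteq G_j\ \text{ iff }\ i=j. \qquad\Box$$

A rejected graph contained in an accepted one is a violation of monotonicity. The violations are the edges of a bipartite graph, and $\nu(\psi)$ is the size of its largest induced matching. In particular, $\nu(\psi)=0$ iff $\psi$ is monotonic.

**Theorem 1.** Let $\psi$ be a unary query over $L$.

1. Every monotonic module that defines $\psi$ has cost at least $\nu(\psi)$.
2. Some acyclic monotonic module without auxiliary labels defines $\psi$ with cost at most $|L|^2\,\nu(\psi)$. □

So a family of unary queries can be eliminated with polynomially many negated literals exactly when $\nu$ is polynomially bounded. The second part bounds the cost, but not the number of rules. For contributory causes we can bound both.

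**Corollary 1.** Let $\emptyset\ne\mathcal A\subseteq L$ and $n=|L\setminus\mathcal A|$. Every monotonic module that defines $(\mathcal A\ \mathsf{contributed}\ p)$ has cost at least $W_n$. One such module has $N_n$ rules and cost $N_n$. The least cost is therefore $2^{(1/4+o(1))n^2}$.

Moreover, for every $w\le W_n$, a monotonic module that is correct on all values with at most $w$ causes has cost at least $w$. □

The last statement shows how elaboration tolerance is lost. A value with $w$ causes is described by $w$ rules of the form $p\leftarrow G$. As the descriptions to be covered grow, a monotonic replacement for the single rule (3) must grow with them, until it is exponentially large.

## 4 Testing Contributory Causes

One might expect Corollary 1 to hold for tests too. To establish that Ann has *not* contributed, a module must check that every way of causing the flood with her is made redundant by some way without her. Monotonic literals can ask whether a suitable cause exists, but they offer no direct means of making this comparison.

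The comparison can be made by counting. Let $E$ be the set of all pairs of labels from $L\setminus\mathcal A$. For $S$ ranging over the causal graphs on these labels, put

$$R^0=\{S\mid S\le t\},\qquad R^1=\{S\mid G\cap E\subseteq S\text{ for some }G\in\max t\}. \tag{6}$$

Thus $R^0$ contains the graphs that suffice alone, and $R^1$ contains those that suffice with the help of the agent. Both grow with $t$, and $R^0\subseteq R^1$. The agent has contributed iff $|R^1|>|R^0|$.

These sets may be exponentially large. Even so, a small program without negation can record, in the causes of one atom, all numbers $k\le|R^0|$. Negation is then needed only to read off the binary digits of $|R^0|$.

**Theorem 2.** Let $\emptyset\ne\mathcal A\subseteq L$ and $n=|L\setminus\mathcal A|\ge1$. The least cost of a monotonic module that tests $(\mathcal A\ \mathsf{contributed}\ p)$ is exactly

$$\lceil\log_2(N_n+1)\rceil=(1/4+o(1))\,n^2.$$

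It is attained by an acyclic module with $O(n^4)$ rules, whose causal literals are plain atoms and $\mathsf{without}$ literals. □

For $n=1,2,3,4$, the optimal costs are $2,3,6,9$. The lower bound covers modules of any size, stratified or not. The construction also applies to other unary queries.

**Theorem 3.** Let $\psi$ be a unary query over $L$ that is computed from the adjacency matrix of a graph by a Boolean circuit with $s$ binary gates. Then $\psi$ is tested by an acyclic monotonic module with $O(|L|^4+s)$ rules and cost at most $\lceil\log_2(N_{|L|}+1)\rceil$. □

## 5 Queries That Compare Causes

The queries of (Fandinno 2016b) extend monotonic queries in two ways. They need not be closed under subgraphs, and they have a second argument. Corollary 1 shows that the first extension is worth an exponential. The second is used for necessary causes, where Proposition 1 makes it dispensable. It cannot be cheaply eliminated in general, however.

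Suppose that we want the causes in which Ann's action could not have been replaced by Bob's. For distinct labels $a$ and $b$, let $G[a\mapsto b]$ be the result of renaming $a$ to $b$ and closing transitively. Define

$$\psi_{a/b}(G,t)=1\quad\text{iff}\quad G[a\mapsto b]\not\le t.$$

This is anti-monotonic in $t$, so it is a causal query.

**Theorem 4.** Let $a,b\in L$ be distinct and let $n=|L|-2$. The least cost of a unary module that defines $\psi_{a/b}$ lies between $W_n$ and $N_{n+2}$, and so is $2^{(1/4+o(1))n^2}$. □

Contributory literals are unary, so the modules in this theorem may use them freely. The lower bounds of Theorems 1 and 4 also remain true if modules may contain necessary literals, provided that each is counted in the cost.

A natural next step would be to drop anti-monotonicity and allow any selection of causes. For definability, this brings no further gap.

**Proposition 2.** Let $\chi(G,t)\in\{0,1\}$ be an arbitrary function of a graph and a value over $L$, and define $\chi[t]$ as in Definition 3. There is an acyclic module with five rules, no negation and $2|L|^2$ auxiliary labels, using only causal queries in the sense of Definition 3, whose output satisfies $I(q)=\chi[t]$ for every $t\in\mathbf V_L$. □

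## 6 Conclusions, Related Work and Open Issues

We have determined how far non-monotonic causal literals can be reduced to monotonic ones by a fixed module. Necessary causes need one negation. Contributory causes can be tested in polynomial size, but passing them on to further rules takes exponentially many negations. This gives a precise justification for the extension in (Fandinno 2016b), although the justification does not come from its leading example.

The closest earlier results are in that paper. Its Theorem 1 corresponds to the case $\nu=0$ of ours. Its proof of NP membership simplifies the reduct of a necessary literal to the inspected atom or to $0$, which is the observation behind Proposition 1. In databases, Meliou et al. (2010) noted that causes depend non-monotonically on the data, so that rules computing them need negation. Thapa and Staab (2026) describe actual causes in recursive Datalog as members of minimal supports, which corresponds to contributory causes when graphs have only loops. We know of no earlier quantitative lower bound for eliminating causal literals.

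Several techniques are borrowed.

- The chain argument for Theorem 2 is that of Markov (1958) for Boolean circuits. Morizumi (2009) studied its non-deterministic counterpart.
- Reading a count in binary from monotone thresholds comes from the negation-limited circuits of M. J. Fischer (1975). Here the thresholds have exponentially many inputs, and they are represented inside causal values.
- The succinctness of non-recursive Datalog over a two-element domain, which we use for this representation, is well known (Dantsin et al. 2001).
- Violation graphs and induced matchings appear in monotonicity testing (E. Fischer et al. 2002). Counting unions of neighbourhoods by induced matchings follows Belmonte and Vatshelle (2013).
- The lower bounds of Theorems 1 and 4 are fooling-set arguments, as in communication complexity (Kushilevitz and Nisan 1997).

Our exponential bounds are in the number of labels, and the values that witness them have exponentially many causes. They do not exclude short translations that may depend on the whole program. It remains open whether the factor $|L|^2$ in Theorem 1 is needed, and whether Theorem 2 can be attained in polynomial size without auxiliary labels.

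## Appendix A. Proof of Results

### A.1 Preliminary facts

Let $\psi$ be monotonic. For any graphs $G_1,\dots,G_k$, comparable or not,

$$\psi[G_1+\dots+G_k]=\sum\{G_i\mid\psi(G_i)=1\}. \tag{7}$$

Indeed, every cause of the sum is an addend, and every accepted addend contains an accepted cause. In particular, $\psi[t]$ grows with $t$.

The *pattern* of an interpretation records which of the literals counted in the cost of a module are true. A module of cost $k$ has at most $2^k$ patterns.

**Lemma 1 (Locality).** Let $D$ be a unary module and let $t,u\in\mathbf V_L$. Let $I$ and $J$ be causal stable models of $D(t)$ and $D(u)$ with the same pattern. Let $S$ be a graph over $L$, and assume one of the following:

- (a) $D$ is monotonic, and $H\le t$ implies $H\le u$ for every subgraph $H$ of $S$;
- (b) $H\le t$ iff $H\le u$, for every subgraph $H$ of $S$.

Then $S\le I(q)|_L$ implies $S\le J(q)|_L$. □

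*Proof.* Choose a cause $K$ of $I(q)$ with $K\cap(L\times L)\subseteq S$. A graph $H$ satisfies $H\le t$ iff $H\cap(L\times L)\le t$, and likewise for $u$. So the assumption also holds for all subgraphs of $K$. We prove that, for every subgraph $H$ of $K$ and every atom $A$,

$$H\le I(A)\quad\text{implies}\quad H\le J(A), \tag{8}$$

together with the converse in case (b). Taking $H=K$ and $A=q$ then gives the lemma.

We use induction on the number of edges of $H$. Case (b) is symmetric, so it suffices to prove (8) in the induction step. Let $I_0\le I_1\le\cdots$ be the iterates of the operator of $D(t)^I$, which reach $I$ by (F1). We show by an inner induction on $k$ that $H\le I_k(A)$ implies $H\le J(A)$ for all $A$. The case $k=0$ is vacuous.

Let $H\le I_{k+1}(A)$. If $A=p$, then $H\le t$, and so $H\le u\le J(p)$. Otherwise, $H$ is obtained from a rule of $D$ with head $A$ and label $r$ that survives in the reduct. Its negated body elements hold in $I$, and hence in $J$. There is a graph $G$ with $G\cdot r\subseteq H$ such that $G\le I_k(B^I)$ for every other body element $B$, where $B^I$ is its reduct. Since $J$ is a model, it is enough to show $G\le J(B)$ for each such $B$.

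This is clear if $B$ is a term. If $B=(\psi::A')$, then $G$ contains a cause $G'$ of $I_k(A')$ that is accepted by the query of $B^I$. We have $G'\subseteq H$. Therefore $G'\le J(A')$, by the outer hypothesis if $G'\ne H$ and by the inner one if $G'=H$. There are two cases.

- If $\psi$ is monotonic, then $\psi(G')=1$, and (7) gives $G'\le J(B)$.
- Otherwise we are in case (b). The graph $G'$ is contained in a cause of $I(A')$ accepted by $\psi$. As $G'\le I(A')$, it equals that cause. No proper subgraph of $G'$ is below $I(A')$, so by the outer hypothesis none is below $J(A')$. Hence $G'$ is a cause of $J(A')$. Since $\psi$ is unary, $G'\le J(B)$.

In both cases $G\le G'\le J(B)$. □

Necessary literals whose truth is recorded in the pattern add one easy case to this proof. If the reduct of such a literal $B$ accepts $G'$, then $B$ is true in $I$, and hence in $J$. It follows that $G'\le J(A')=J(B)$. This justifies the remark after Theorem 4.

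**Lemma 2.** Let $D$ be a monotonic module and let $t\le u\le v$. Suppose that $D(t)$ and $D(v)$ have causal stable models $I$ and $J$ with the same pattern. Then $D(u)$ has a causal stable model $M$ with $I\le M\le J$. □

*Proof.* The reduct of $D$ depends only on the pattern, so $D^I=D^J$. Let $M$ be the least model of $D^I\cup\{p\leftarrow u\}$. By (F1) and (7), $I\le M\le J$. Every causal literal $B$ of $D$ thus satisfies $I(B)\le M(B)\le J(B)$. So $M$ has the same pattern as $I$ and $J$. Hence $D^M=D^I$, and $M$ is stable. □

### A.2 Proof of Proposition 1

We have $t\le\sum\mathcal A$ iff every cause of $t$ has a vertex in $\mathcal A$, that is, iff $(p\ \mathsf{without}\ \mathcal A)$ is false. In that case both the rule body and the necessary literal have value $t$. Otherwise both have value $0$. The claim follows from (F2) and (F3). □

### A.3 Proof of Theorem 1

*Lower bound.* Take $w$ pairs $(H_i,G_i)$ as in Definition 6. For $X\subseteq\{1,\dots,w\}$, let

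$$t_X=\sum_{i\in X}H_i+\sum_{i\notin X}G_i.$$

The $i$-th addend lies between $H_i$ and $G_i$. If it were contained in the $j$-th, we would have $H_i\subseteq G_j$, and so $i=j$. The addends are therefore exactly the causes of $t_X$, and $\psi[t_X]=\sum_{i\notin X}G_i$.

Let $D$ be a monotonic module that is correct on these $2^w$ values. Choose a causal stable model $I_X$ of each $D(t_X)$. Suppose that $I_X$ and $I_Y$ have the same pattern and $X\ne Y$. By symmetry we may take $i\in Y\setminus X$.

The only subgraph of $G_i$ below $t_X$ is $G_i$ itself, and $G_i\le H_i\le t_Y$. Since $G_i\le\psi[t_X]$, Lemma 1(a) gives $G_i\le\psi[t_Y]$. So $G_j\subseteq G_i$ for some $j\notin Y$. Then $H_j\subseteq G_i$ with $j\ne i$, a contradiction.

The $2^w$ patterns are thus distinct, and the cost is at least $w$. Take $w=\nu(\psi)$.

*Upper bound.* Write $\nu=\nu(\psi)$, and let $F$ be the set of accepted graphs. For $H\notin F$ and a value $t$, put

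$$\Gamma(H)=\{G\in F\mid H\subseteq G\},\qquad \Gamma_t=\bigcup\{\Gamma(H)\mid H\notin F,\ H\le t\}.$$

Choose a minimal family of sets $\Gamma(H_i)$ with union $\Gamma_t$. Each of them contains a graph $G_i$ that lies in no other. The pairs $(H_i,G_i)$ satisfy the conditions of Definition 6, so there are at most $\nu$ of them.

Let $M$ be the number of distinct sets $\Gamma_t$. If $\nu=0$, then $M=1$. Otherwise at most $N_{|L|}-1$ graphs are rejected, so $M\le N_{|L|}^{\,\nu}$. As $N_{|L|}\le2^{|L|^2}$, in both cases

$$\ell:=\lceil\log_2M\rceil\le|L|^2\nu.$$

List these sets as $Z_0,\dots,Z_{M-1}$ by non-decreasing size, and define $\rho(t)$ by $\Gamma_t=Z_{\rho(t)}$. If $u\le t$, then $\Gamma_u\subseteq\Gamma_t$, and so $\rho(u)\le\rho(t)$.

The module has three groups of rules. First, for every $k<M$ and every value $u$ with $\rho(u)\ge k$ and causes $S_1,\dots,S_h$, include

$$g_k\leftarrow(p\ \mathsf{within}\ S_1),\dots,(p\ \mathsf{within}\ S_h).$$

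This body is true iff $u\le t$. Hence $g_k$ is true iff $\rho(t)\ge k$.

Second, let $\beta_i(k)$ be $\mathit{not}\ \mathit{not}\ b_i$ if bit $i$ of $k$ is $1$, and $\mathit{not}\ b_i$ otherwise. For every $j<\ell$ and every $k<M$ whose bit $j$ is $1$, include

$$b_j\leftarrow g_k,\ \beta_{j+1}(k),\dots,\beta_{\ell-1}(k).$$

Bit $j$ of a number $c$ is $1$ iff some $k\le c$ has bit $j$ equal to $1$ and agrees with $c$ on all higher bits. By downward induction on $j$, the atom $b_j$ is true iff bit $j$ of $\rho(t)$ is $1$.

Third, let $\phi_k$ be the monotonic query accepting the subgraphs of members of $F\setminus Z_k$. For every $k<M$, include

$$q\leftarrow(\phi_k::p),\ \beta_0(k),\dots,\beta_{\ell-1}(k).$$

The module is acyclic, has cost $\ell$, and outputs $\phi_{\rho(t)}[t]$.

It remains to compare this output with $\psi[t]$. Let $H$ be a cause of $t$. If $H\in F$, then $H\notin\Gamma_t$, because no proper subgraph of $H$ is below $t$. So $\phi_{\rho(t)}$ accepts $H$. If $H\notin F$, then every member of $F$ containing $H$ lies in $\Gamma_t$, so $\phi_{\rho(t)}$ rejects $H$. The output is therefore $\psi[t]$. □

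### A.4 Proof of Corollary 1

Fix $a\in\mathcal A$, and take pairwise incomparable graphs $S_1,\dots,S_w$ over $L\setminus\mathcal A$. The pairs $(S_i,\ a*S_i)$ satisfy the conditions of Definition 6. The argument in A.3 uses only values with $w$ causes, so it gives both lower bounds.

For the upper bound, let $E$ be as in Section 4. For every graph $S$ over $L\setminus\mathcal A$, include

$$q\leftarrow(p\ \mathsf{without}\ E\setminus S),\ \mathit{not}\ (p\ \mathsf{within}\ S).$$

A cause $G$ of $t$ is selected by one of these rules iff

$$G\cap E\subseteq S\ \text{ and }\ S\not\le t\quad\text{for some graph } S \text{ over } L\setminus\mathcal A. \tag{9}$$

If $G$ has a vertex in $\mathcal A$, then $S=G\cap E$ is a proper subgraph of $G$ and witnesses (9). If it has none, then $G\cap E\subseteq S$ implies $S\le t$, so (9) fails. The asymptotic statement follows from (5). □

### A.5 Proof of Theorems 2 and 3

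A *Boolean program* is a non-recursive Datalog program whose variables range over $\{0,1\}$ and in which only nullary predicates are negated. Arguments are variables or the constants $0,1$. A head variable need not occur in the body. Input predicates have no rules. The size of the program is its number of symbols.

We first show how a module can run such a program. For each predicate $R$ of arity $d$, take an atom $R$ and fresh labels $R_{i,b}$ for $1\le i\le d$ and $b\in\{0,1\}$. A graph *allows* a tuple $c\in\{0,1\}^d$ if it has none of the vertices $R_{i,1-c_i}$. The atom *represents* the set of tuples allowed by some of its causes. For $d=0$, this set is non-empty iff the atom is true.

Allowing a tuple is inherited by subgraphs. So the represented relation can be read from the addends of any sum of graphs equal to the value of the atom.

The basic device is a *scan* of an atom $h_0$. It consists of fresh atoms $h_1,\dots,h_d$ and the rules

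$$h_i\leftarrow(h_{i-1}\ \mathsf{without}\ X_{i,b}),\ w_{i,b}\qquad(1\le i\le d,\ b\in\{0,1\}).$$

Each $w_{i,b}$ is $0$ or a possibly empty product of labels whose loops lie in none of the sets $X_{j,c}$. Multiplying a graph by labels adds only their loops. Hence (F2), (7) and induction on $d$ give

$$I(h_d)=\sum\{G*w_{1,c_1}*\dots*w_{d,c_d}\mid G\in\max I(h_0),\ c\in\{0,1\}^d,\ G\cap X_{i,c_i}=\emptyset\text{ for all }i\}. \tag{10}$$

**Lemma 3.** Let $\Delta$ be a Boolean program of size $s$. Suppose that an acyclic module represents each input predicate by an atom whose causes contain only labels of $L$ and labels of that predicate. Then $O(s)$ further acyclic rules, using only terms, atoms and $\mathsf{without}$ literals, make the atom of each predicate represent the relation computed by $\Delta$. These rules negate only the nullary atoms negated in $\Delta$. □

*Proof.* Rename variables so that no two rules share one, and give each variable $x$ fresh labels $x^0,x^1$. A graph allows an assignment $\alpha$ to the variables of a rule if it has none of the vertices $x^{1-\alpha(x)}$. For an argument $z$, let $[z=b]$ be $z^b$ if $z$ is a variable, $1$ if $z$ is the constant $b$, and $0$ otherwise.

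We translate the predicates in dependency order. Since $\Delta$ is non-recursive, the causes of the body predicates of a rule contain no labels of its variables or of its head predicate. Each rule is translated in three steps.

1. For each positive body atom $R(z_1,\dots,z_d)$, scan $R$ with $X_{i,b}=\{R_{i,1-b}\}$ and $w_{i,b}=[z_i=b]$. By (10), some addend of the result allows $\alpha$ iff $(\alpha(z_1),\dots,\alpha(z_d))$ belongs to $R$.

2. Define a fresh atom $g$ by one rule, whose body lists the results of these scans and the negated atoms of the original rule. The vertices of a product are those of its factors. So some cause of $g$ allows $\alpha$ iff $\alpha$ satisfies the original body.

3. Let the head be $Q(z_1,\dots,z_e)$, and let $x_1,\dots,x_v$ be the variables of the rule. Scan $g$ with $X_{j,b}=\{x_j^{1-b}\}$ and $w_{j,b}=\prod\{Q_{i,b}\mid z_i=x_j\}$. If $g'$ is the result, add the rule $Q\leftarrow g',\ \prod\{Q_{i,z_i}\mid z_i\text{ is a constant}\}$.

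By (10), the last rule contributes the graphs $G*\prod_iQ_{i,\alpha(z_i)}$, where $G$ is a cause of $g$ allowing $\alpha$. As $G$ has no label of $Q$, such a graph allows exactly the head tuple under $\alpha$. Summing over the rules for $Q$ gives the required relation. The translation has linear size. □

**Lemma 4.** Let $R^0,R^1$ be predicates of arity $m\ge1$, and let $N\le2^m$. There is a Boolean program of size $O(m^2)$, with $\ell=\lceil\log_2(N+1)\rceil$ negated predicates, that has the following property. Whenever $|R^0|\le N$, its nullary predicate $q$ holds iff $|R^1|>|R^0|$. □

*Proof.* Write numbers as tuples $k=(k_0,\dots,k_m)$ of $m+1$ bits, and let $\bar0$ and $\bar1$ be the tuples for zero and one. One rule of size $O(m)$, with variables for the carries and a full-adder predicate given by facts, defines the relation $Add(k',k'',k)$ expressing $k'+k''=k$.

For $\sigma\in\{0,1\}$ and $1\le i\le m$, and with $y_{>i}=(y_{i+1},\dots,y_m)$, include

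$$C^\sigma_0(y,\bar0)\leftarrow\qquad\qquad C^\sigma_0(y,\bar1)\leftarrow R^\sigma(y)$$

$$C^\sigma_i(y_{>i},k)\leftarrow C^\sigma_{i-1}(0,y_{>i},k'),\ C^\sigma_{i-1}(1,y_{>i},k''),\ Add(k',k'',k).$$

By induction, $C_i^\sigma(y_{>i},k)$ holds iff at least $k$ tuples of $R^\sigma$ end in $y_{>i}$. The induction step uses that $k\le c'+c''$ iff $k=k'+k''$ for some $k'\le c'$ and $k''\le c''$. Thus $C_m^\sigma(k)$ holds iff $k\le|R^\sigma|$.

Note that $\ell\le m+1$. For $\ell\le j\le m$, include the fact $Bit_j(0)$. For $j<\ell$, include

$$b_j\leftarrow C^0_m(k_0,\dots,k_{j-1},1,k_{j+1},\dots,k_m),\ Bit_{j+1}(k_{j+1}),\dots,Bit_m(k_m)$$

$$Bit_j(1)\leftarrow b_j\qquad\qquad Bit_j(0)\leftarrow\mathit{not}\ b_j.$$

Since $|R^0|<2^\ell$, downward induction as in A.3 shows that $Bit_j$ holds exactly of bit $j$ of $|R^0|$. Finally, include

$$q\leftarrow Bit_0(k_0),\dots,Bit_m(k_m),\ Add(k,\bar1,k'),\ C^1_m(k').$$

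This rule applies iff $|R^0|+1\le|R^1|$. There are $O(m)$ rules, each of size $O(m)$. □

*Upper bound in Theorem 2.* Enumerate $E$ as $e_1,\dots,e_m$, where $m=n^2$, and read a tuple $y\in\{0,1\}^m$ as a subset of $E$.

To define an input predicate $In$, scan $p$ with $X_{i,0}=\{e_i\}$, $X_{i,1}=\emptyset$ and $w_{i,b}=In_{i,b}$. By (10), the result represents the tuples $y$ such that $G\cap E\subseteq y$ for some cause $G$ of $t$. Define $In'$ in the same way, with its own labels, from an atom given by $p'\leftarrow(p\ \mathsf{without}\ \mathcal A)$. It represents the tuples that contain a cause of $t$.

Being a causal graph is a conjunction of $O(n^3)$ implications, each involving at most three bits. So a Boolean program of size $O(n^3)$ defines the corresponding predicate $Graph$. The rules

$$R^0(y)\leftarrow In'(y),\ Graph(y)\qquad\qquad R^1(y)\leftarrow In(y),\ Graph(y)$$

then define the sets in (6).

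We have $R^0\subseteq R^1$, and the inclusion is strict iff some cause of $t$ satisfies (9). By A.4, this happens iff the contributory literal is true. Apply Lemma 4 with $N=N_n$, followed by Lemma 3. This gives an acyclic module with $O(n^4)$ rules and cost $\lceil\log_2(N_n+1)\rceil$.

*Lower bound in Theorem 2.* Put $N=N_n$ and fix $a\in\mathcal A$. List the graphs over $L\setminus\mathcal A$ as $S_1,\dots,S_N$ by non-increasing number of edges. Define

$$t_i=S_1+\dots+S_i\quad(0\le i\le N),\qquad u_i=t_i+a*S_{i+1}\quad(0\le i<N).$$

Then $t_i\le u_i\le t_{i+1}$. The contributory literal is false on every $t_i$. No $S_j$ with $j\le i$ is contained in $S_{i+1}$. So $a*S_{i+1}$ is a cause of $u_i$, and the literal is true on every $u_i$.

Let $D$ be a monotonic module that tests the literal, and choose a causal stable model $I_i$ of each $D(t_i)$. Suppose that $I_i$ and $I_j$ have the same pattern, with $i<j$. By Lemma 2, $D(u_i)$ has a causal stable model $M$ with $M(q)\le I_j(q)=0$, a contradiction. There are therefore at least $N+1$ patterns, and the cost is at least $\lceil\log_2(N+1)\rceil$. □

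*Proof of Theorem 3.* Repeat the construction of $In$ and $Graph$ with $E=L\times L$ and $m=|L|^2$. Now $In(y)$ holds iff $y$ contains a cause of $t$.

One rule with a variable for each gate, together with facts for the gate tables, defines the predicate $Acc(y)$ saying that the circuit accepts $y$. Proper inclusion $Sub(y',y)$ is defined by $m$ rules of size $O(m)$, one for each position at which the inclusion may be strict. Put

$$R^1(y)\leftarrow Graph(y),\ Acc(y),\ In(y)$$

$$R^0(y)\leftarrow Graph(y),\ Acc(y),\ Sub(y',y),\ In(y').$$

Then $R^0\subseteq R^1$, and $R^1\setminus R^0$ is the set of causes of $t$ accepted by $\psi$. Apply Lemma 4 with $N=N_{|L|}$, followed by Lemma 3. □

### A.6 Proof of Theorem 4

Take pairwise incomparable graphs $S_1,\dots,S_w$ over $L\setminus\{a,b\}$, with $w=W_n$. For $X\subseteq\{1,\dots,w\}$, let

$$t_X=\sum_{i=1}^w a*S_i+\sum_{i\in X}b*S_i.$$

The addends are pairwise incomparable, and $b*S_i\le t_X$ iff $i\in X$. Hence $\psi_{a/b}[t_X]=\sum_{i\notin X}a*S_i$.

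Let $D$ be a unary module that defines $\psi_{a/b}$. For every $X$, the only subgraph of $a*S_i$ below $t_X$ is $a*S_i$ itself. Suppose that causal stable models of $D(t_X)$ and $D(t_Y)$ have the same pattern. By Lemma 1(b), for every $i$ we have $a*S_i\le\psi_{a/b}[t_X]$ iff $a*S_i\le\psi_{a/b}[t_Y]$. This forces $X=Y$. So there are at least $2^w$ patterns, and the cost is at least $w$.

For the upper bound, take one rule with head $q$ for each $u\in\mathbf V_L$. Its body contains the term $\psi_{a/b}[u]$. For each graph $S$ over $L$, it also contains $\mathit{not}\ \mathit{not}\ (p\ \mathsf{within}\ S)$ if $S\le u$, and $\mathit{not}\ (p\ \mathsf{within}\ S)$ otherwise. On input $t$, only the rule for $u=t$ survives in the reduct. The cost is $N_{n+2}$, and (5) gives the asymptotic statement. □

### A.7 Proof of Proposition 2

Take fresh labels $e^0,e^1$ for every $e\in L\times L$. For $y\subseteq L\times L$, let $c_y$ be the product of the labels $e^1$ with $e\in y$ and $e^0$ with $e\notin y$. These graphs are non-empty and pairwise incomparable. For $t\in\mathbf V_L$, put

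$$\hat t=t+\sum\{c_S\mid S\text{ is a causal graph over }L\text{ and }S\not\le t\}.$$

Define two queries, both anti-monotonic in $u$:

- $\psi_1(G,u)=1$ iff $G=c_S$ for some causal graph $S$ over $L$ with $S\not\le u$;
- $\psi_2(G,u)=1$ iff some $v\in\mathbf V_L$ satisfies $u\le\hat v$, $G\in\max v$ and $\chi(G,v)=1$.

The module is

$$s\leftarrow p\qquad s\leftarrow\prod_{e}(e^0+e^1)\qquad s'\leftarrow p\qquad s'\leftarrow(\psi_1::s)\qquad q\leftarrow(\psi_2::s').$$

If $t\ne1$, every $c_y$ is a cause of $I(s)$, and a graph $S$ over $L$ is below $I(s)$ iff $S\le t$. Hence $I(s')=\hat t$. If $t=1$, then $I(s')=1=\hat t$ as well.

We claim that $\hat t\le\hat v$ and $v\ne1$ imply $t=v$. The causes of $t$ have no auxiliary labels, so $t\le v$. If $S\not\le t$, then $c_S\le\hat v$. Since $v\ne1$, this requires $c_S$ to be an addend of $\hat v$, so $S\not\le v$. Thus $v\le t$, which proves the claim.

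Now let $G$ be a cause of $\hat t$ with $\psi_2(G,\hat t)=1$, witnessed by $v$. If $v\ne1$, then $v=t$ by the claim. If $v=1$, then $G$ is empty, so $t=1=v$. In both cases $G\in\max t$ and $\chi(G,t)=1$.

Conversely, every $G\in\max t$ with $\chi(G,t)=1$ is a cause of $\hat t$, and $\psi_2$ accepts it with witness $t$. Therefore $I(q)=\psi_2[\hat t]=\chi[t]$. □
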